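# Pre-validation after Variable Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-validation compares a predictor built from many features with a few established covariates by regressing the response on the covariates and on leave-one-out fits. Repeating the variable selection inside each fit is meant to remove the bias of data reuse. We ask whether it does when the selected variables are refitted, as in the relaxed Lasso or in marginal screening followed by least squares.

For independent Gaussian features, with $p$ polynomial in $n$, we find the null distribution of the test statistic. It has three phases, depending on the number $k$ of selected features. Below $k\asymp\sqrt{n/\log(p/k)}$ the statistic tends to $+\infty$, and for $p\gg k$ it is asymptotically equal to the data-reuse statistic. At this scale it has a Poisson shot-noise limit. Above it the limit is Normal, with standard deviation of order $\{n\log(p/k)\}^{1/4}$. The usual two-sided test therefore rejects a true null with probability tending to one. Exact calibration restores the level but not the power: in the Normal phase, leave-one-out needs a dense signal larger by this same factor than two-fold pre-validation does.

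## 1 Introduction

A gene signature is usually built by selecting a small fraction of the genes and fitting a model to them. To decide whether the signature adds anything to clinical measurements, Tibshirani and Efron (2002) proposed *pre-validation*. Each patient is scored by a signature built without that patient, and the scores enter a second regression alongside the clinical variables.

The t-statistic of the pre-validated predictor is not standard Normal under the null. Höfling and Tibshirani (2008) and Shang, Chatterjee, Hastie and Tibshirani (2025) studied its limit for linear first stages with a fixed number of features. There the distortion is bounded, in the sense that $t=O_P(1)$. Shang et al. also favor leave-one-out over $K$-fold pre-validation as making better use of the data. In their heritability estimator they recommend the relaxed Lasso as the first stage, because it avoids shrinkage.

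Taken together, these choices raise a question. *Does leaving out one observation protect the second stage against a first stage that selects variables and then refits them?* Such a fit jumps whenever a variable enters the model. Leave-one-out can account for the jump only if a single observation changes the selection.

We show that the protection fails, and we determine how. This paper (1) finds the null distribution for the relaxed Lasso and for marginal screening, allowing $p\gg n$; (2) finds the power of the exactly calibrated test and compares it with $K$-fold pre-validation; and (3) computes the effect on the second-stage error estimate.

Section 2 describes the procedure and earlier work. Section 3 gives the null distribution, Section 4 treats power, and Section 5 treats error estimation. Section 6 discusses what remains open. Proofs are in the appendices.

## 2 Pre-validation with a Selected Model

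### 2.1 Methodology

Let $y\in\mathbb R^n$ be the response and $X\in\mathbb R^{n\times e}$ the external variables. Let $Z\in\mathbb R^{n\times p}$ hold the internal variables, with rows $z_i^T$ and columns $Z_j$. We consider two first stages, each returning a coefficient vector $b$.

* **Relaxed Lasso.** Let $\hat\gamma$ minimize $\frac12\|y-Z\gamma\|^2+\lambda\|\gamma\|_1$, and let $S$ be its support. For a fixed $\omega\in(0,1]$, put $b=(1-\omega)\hat\gamma+\omega\hat\gamma_{LS}$, where $\hat\gamma_{LS}$ is the least squares fit on $S$. This is the version in Hastie et al. (2020) of the estimator of Meinshausen (2007).
* **Screening.** Let $S=\{j:|Z_j^Ty|>\lambda\}$, and let $b$ be the least squares fit on $S$. In this case we set $\omega=1$.

Let $b^{(i)}$ be computed without observation $i$, with the same $\lambda$ and with the selection repeated. The pre-validated predictor is $y_{PV,i}=z_i^Tb^{(i)}$.

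Let $P$ be the projection onto the columns of $X$, and put $w=(I-P)y$. The t-statistic of $y_{PV}$ in the regression of $y$ on $(X,y_{PV})$ is

$$
t=\frac{t_0}{\hat\sigma},\qquad t_0=\frac{w^Ty_{PV}}{\|(I-P)y_{PV}\|},\qquad \hat\sigma^2=\frac{\|w\|^2-t_0^2}{n-e-1}.\tag{1}
$$

The data-reuse statistic $t_{\rm reuse}$ is defined in the same way, with $Zb$ in place of $y_{PV}$.

### 2.2 Related Work

For least squares with fixed $p$ and no external variables, Höfling and Tibshirani (2008) proved that $t\xrightarrow{d}(C-p)/\sqrt C$, where $C\sim\chi^2_p$. Shang et al. (2025) extended the analysis to ridge regression and to dependent $X$ and $Z$. For first stages that select variables they proposed a bootstrap.

Höfling and Tibshirani also simulated a screening rule. With $n=80$ and $p=1000$, the nominal 5% test had level 7.1% with five folds and 12.6% with ten. They noted the high variance of leave-one-out, but did not expect a large number of folds to cost power.

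Three earlier ideas underlie our analysis. Breiman (1996) observed that leave-one-out cross-validation behaves poorly for subset selection, and attributed this to instability. R. J. Tibshirani (2015) computed the *search degrees of freedom* of hard thresholding, which is the quantity $J$ below when $\omega=1$. Nachum, Urbanke and Weinberger (2025) showed that $K$-fold cross-validation of the majority rule has mean squared error of order $\sqrt K/n$. Their example has a single threshold, and the same mechanism is at work here. Second moments do not determine the level of a test, however. In our first phase the numerator of $t$ has mean zero, and yet $t\to+\infty$.

The central limit theorem for cross-validation of Bayle et al. (2020) gives stability conditions under which the naive variance is correct. Pintelas (2027) finds constant-factor corrections for ridge regression and smooth M-estimators in proportional dimension. For quantile regression he obtains a correction that grows with the number of folds, and leaves the leave-one-out case as a conjecture. We know of no earlier limit law for the pre-validated statistic with a discontinuous first stage.

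## 3 Analytical Distribution of the Test Statistic

We condition on $y$ and $X$, and treat both as nonrandom. The internal variables are

$$
Z=E+\frac1n\,y\theta^T,\qquad E_{ij}\sim N(0,1/n),\qquad \theta_j\sim N(0,h),\tag{2}
$$

with all entries of $E$ and $\theta$ independent. The null hypothesis is $h=0$. Up to scaling, this is the null model of Shang et al. with $\Gamma=0$, so the effects below do not come from dependence between $X$ and $Z$.

Write $\varphi$ for the standard Normal density and $N$ for a standard Normal variable. Put $\eta(u)=\{u-(1-\omega)\lambda\operatorname{sign}u\}\,1\{|u|>\lambda\}$, and define

$$
k=p\,\mathbb P(|N|>\lambda),\qquad m=\frac{2p\varphi(\lambda)}{\sqrt n},\qquad J=2\omega p\lambda\varphi(\lambda),\qquad D=p\,\mathbb E\,\eta(N)^2 .
$$

About $k$ features are selected. The number $m$ measures how many features lie within $n^{-1/2}$ of the threshold. We assume the following as $n\to\infty$.

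**(A1)** $X$ has full rank, $e$ is fixed, $\|y\|^2=n$, and $\max_i(|y_i|+|w_i|)=n^{o(1)}$. The empirical law of $(y_i,w_i)$ converges, together with its second moments, to the law of a pair $(Y,U)$ with $\sigma^2=\mathbb EU^2>0$.

**(A2)** For some constant $c\in(0,1/2)$, we have $\lambda\ge c$, $p\le n^{1/c}$, $n^c\le k\le n^{1-c}$ and $h\le n^{-c}$.

The response may be continuous or discrete, and it may already have been regressed on $X$. Under (A2),

$$
\lambda^2\asymp\log(p/k),\qquad m\asymp k\lambda/\sqrt n,\qquad J\asymp D\asymp k\lambda^2 .
$$

Define a kernel and a scale by

$$
\rho(x)=\mathbb E\big[U\operatorname{sign}(Y)\varphi(x/Y)\big],\qquad \nu=\frac{J}{\sigma\sqrt{mD}}\asymp(n\lambda^2)^{1/4},
$$

where the integrand is zero if $Y=0$. Since $w^Ty=\|w\|^2$, we have $\int\rho=\mathbb E[UY]=\sigma^2$. Finally, let $\Pi_m$ be a Poisson process of intensity $m$ on $\mathbb R$, and put

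$$
L_m=\frac1{\sqrt m}\Big(m\sigma^2-\sum_{x\in\Pi_m}\rho(x)\Big).
$$

This variable has mean zero and variance $\int\rho^2$.

**Theorem 1.** *Assume (A1), (A2) and $h=0$. The following hold for both first stages.*

1. *If $m\to0$, then $t=(1+o_P(1))\,\sigma J/\sqrt D$.*
2. *If $m\to m_0\in(0,\infty)$, then $t/\nu\xrightarrow{d}L_{m_0}$.*
3. *If $m\to\infty$, then $t/\nu\xrightarrow{d}N(0,\int\rho^2)$.*

*In all cases, $t_{\rm reuse}=(1+o_P(1))\,\sigma(k+J)/\sqrt D$.*

Informally, the first stage spends $k$ degrees of freedom on fitting and $J$ on searching. Leave-one-out removes the first part accurately. It removes the second part through a kernel estimate, with kernel $\rho$ and bandwidth $n^{-1/2}$, of the density of feature scores at the threshold. That estimate rests on about $m$ features. When $m\to0$ it is usually negligible, and the search goes uncorrected.

For Gaussian responses the third phase has a simple form.

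**Corollary 1.1.** *In Theorem 1, suppose that $(Y,U)$ is centered Gaussian, $m\to\infty$ and $p/k\to\infty$. Then*

$$
\frac{t}{\{2n\log(p/k)\}^{1/4}}\xrightarrow{d}N\Big(0,\frac{3\sigma^2}{16}\Big).
$$

The limit does not involve $\omega$. Any fixed amount of relaxation has the same effect as a full refit.

**Corollary 1.2.** *Under the assumptions of Theorem 1, $|t|\to\infty$ in probability. If $m\to0$, then $t\to+\infty$ in probability. If in addition $p/k\to\infty$, then $t/t_{\rm reuse}\to1$ in probability.*

Thus the two-sided test with any fixed critical value has type I error tending to one. When few features are selected, so does the one-sided test.

## 4 Hypothesis Testing and the Number of Folds

The level can be repaired by using the correct null distribution, for example through permutations. We now ask how much power the repaired test has. When $h>0$ in (2), each feature has a weak correlation with the response, of order $\sqrt{h/n}$.

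For comparison, fix $K\ge2$ nonrandom folds, each containing a fraction $1/K+o(1)$ of the observations and of $\|y\|^2$. When fold $a$ is left out, use the penalty $\lambda\|y_{-a}\|/\sqrt n$, which keeps the standardized threshold at $\lambda$. Let $t_K$ be the resulting statistic (1).

**Theorem 2.** *Assume (A1) and (A2). The following hold for both first stages.*

1. *Let $m\to\infty$. If $h\sqrt m\,(k+J)/J\to a_0<\infty$, then $t/\nu\xrightarrow{d}N(a_0\sigma^2,\int\rho^2)$. If $h\sqrt m\to\infty$, then $t/\nu\to\infty$ in probability.*
2. *The $K$-fold statistic satisfies*
$$
t_K=(1+o_P(1))\,\sigma\sqrt{1-1/K}\;\frac{h(k+J)}{\sqrt D}+O_P(1).
$$

Leave-one-out therefore detects signals of size $h\asymp m^{-1/2}$, while $K$-fold pre-validation detects signals of size $h\asymp(\lambda\sqrt k)^{-1}$. The ratio is of order $(n\lambda^2)^{1/4}$.

**Corollary 2.1.** *In Theorem 2, suppose that $m\to\infty$, $h\sqrt m\to0$ and $h\lambda\sqrt k\to\infty$. Let each test reject when its statistic exceeds its exact null $1-\alpha$ quantile. Then the power of leave-one-out pre-validation tends to $\alpha$, and the power of $K$-fold pre-validation tends to one.*

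This holds even for $K=2$, where each signature is trained on half of the data.

## 5 Estimation of Prediction Error

An ordinary irrelevant covariate lowers the training error, and raises the test error, by amounts of order $1/n$. The pre-validated predictor has a much larger effect.

**Corollary 1.3.** *Under the assumptions of Theorem 1, adding $y_{PV}$ to the regression on $X$ lowers the mean squared training error by $(1+o_P(1))\sigma^2t^2/n$. For a new observation with independent features $z\sim N(0,I/n)$, the term $\hat\beta_{PV}z^Tb$ of the fitted model adds $(1+o_P(1))\sigma^2t^2/n$ to the expected squared error. Here $\hat\beta_{PV}$ is the second-stage coefficient of $y_{PV}$.*

In the second and third phases, both amounts are of order $\sqrt{\log(p/k)/n}$. In this sense the single pre-validated predictor uses on the order of $\sqrt{n\log(p/k)}$ degrees of freedom.

## 6 Discussion

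For the two select-and-refit rules studied here, leave-one-out pre-validation gives a divergent null statistic. A fixed number of folds gives a bounded one, and detects much weaker dense signals. The $K$-fold statistic still needs calibration, since Theorem 2 does not say that it is standard Normal.

Our proofs require independent Gaussian features, a first stage without an intercept, and a penalty that is not tuned on $Z$. They do not cover $k$ proportional to $n$, where our bound on the interaction between features (Lemma 7) is no longer negligible. The results are leading-order asymptotics, and we have not assessed their finite-sample accuracy by simulation. It would be interesting to know whether trees, which also jump, show the same three phases.

## Appendix A. Proofs of the Corollaries

**Corollary 1.1.** Here $\mathbb E[U\mid Y]=\sigma^2Y$, so $\rho(x)=\sigma^2\mathbb E[|Y|\varphi(x/Y)]$. Let $Y'$ be an independent copy of $Y$. Polar coordinates give

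$$
\int\rho^2=\sigma^4\,\mathbb E\frac{Y^2Y'^2}{\sqrt{2\pi(Y^2+Y'^2)}}=\frac{\sigma^4}{\sqrt{2\pi}}\cdot3\sqrt{\frac\pi2}\cdot\frac18=\frac{3\sigma^4}{16}.
$$

As $p/k\to\infty$, we have $\lambda^2\sim2\log(p/k)$, $m\sim k\lambda/\sqrt n$, $J\sim\omega k\lambda^2$ and $D\sim\omega^2k\lambda^2$. Hence $\nu^2\sim\lambda\sqrt n/\sigma^2$. ∎

**Corollary 1.2.** By passing to subsequences, assume that $m$ converges in $[0,\infty]$. Both $J/\sqrt D$ and $\nu$ diverge, so for the first two claims it suffices to show that $L_{m_0}$ has no atom.

The function $\rho$ is even, is real analytic on $(0,\infty)$, and has positive integral. It is therefore nonzero almost everywhere. So $L_{m_0}$ is infinitely divisible with infinite Lévy measure, and such a law has no atoms (Sato, 1999, Theorem 27.4). The last claim follows from $k/J\asymp\lambda^{-2}\to0$. ∎

**Corollary 1.3.** The residual sum of squares falls by $t_0^2$. The new term is independent centered noise, with variance

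$$
\frac{\hat\beta_{PV}^2\|b\|^2}{n}=\frac{t_0^2}{n}\cdot\frac{\|b\|^2}{\|(I-P)y_{PV}\|^2}.
$$

The last ratio tends to one by Lemmas 2 and 4 below. The proof of Theorem 1 shows that $\hat\sigma\to\sigma$. ∎

**Corollary 2.1.** By Theorem 2, $t/\nu$ has the same Normal limit under the null and under the alternative. The null quantile of $t_K$ is bounded, while $t_K\to\infty$ under the alternative. ∎

## Appendix B. Proofs of Theorems 1 and 2

We first replace $b^{(i)}$ by a multiple of its selection signs. We then split the numerator into a nearly constant part and a sum of rare spikes, one for each feature. Finally, we show that the spikes behave as if they were independent.

### B.1 Notation

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-L})$ for every $L$. As in random matrix theory, $A\prec A'$ or $A=O_\prec(A')$ means that $|A|\le n^\epsilon A'$ w.o.p. for every $\epsilon>0$. Our bounds are uniform in the row and column indices, so they hold simultaneously. Put

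$$
\kappa=\sqrt{k/n}\le n^{-c/2},\qquad B=\sqrt n\,\min(m,\sqrt m).
$$

Since $B^2\gtrsim\min(k^2,k\sqrt n)$, (A2) gives

$$
k+k^2/\sqrt n=O(n^{-c}B^2).\tag{3}
$$

A superscript $(i)$ means that row $i$ of $(y,Z)$ is set to zero. A superscript $[j]$ means that column $j$ is excluded from the fit. We delete at most two rows and two columns. In arguments about such a reduced fit, $y$ and $Z$ denote its data.

For the Lasso, let $s=\operatorname{sign}\hat\gamma$ and $r=y-Z\hat\gamma$. The solution is almost surely unique (R. J. Tibshirani, 2013). For screening, let $s_j=\chi(Z_j^Ty)$ and $r=y$, where $\chi(u)=\operatorname{sign}(u)1\{|u|>\lambda\}$. Excluded columns have $s_j=0$. In both cases,

$$
Z_S^TZb=Z_S^Ty-(1-\omega)\lambda s_S.\tag{4}
$$

Put $u_j=Z_j^Tr^{[j]}$. The vector $g=Z^Ty$ is always computed from the full data, so its entries are independent $N(0,1+h)$.

By "column $j$" we mean the pair $(E_{\cdot j},\theta_j)$, and $\mathbb E_j$ integrates over this pair only. We use throughout that $Z_{ij}\prec n^{-1/2}$, $g_j\prec1$, $\lambda\prec1$ and $p\varphi(\lambda)\prec k$. We also use

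$$
Z_j^Tx\prec\|x\|/\sqrt n,\qquad E_{i\cdot}x'\prec\|x'\|/\sqrt n,\tag{5}
$$

which hold when $x$ is independent of column $j$ and $x'$ is independent of $E_{i\cdot}$.

In any fit with $\|b\|>n$, we reset $b$ to zero. By Lemma 1(a), this changes nothing w.o.p. Every variable that we integrate then has moments bounded by powers of $n$. Exceptional events can therefore be ignored in expectations and, w.o.p., in conditional expectations.

### B.2 Deleting Rows and Columns

The first lemma uses the row and column deletion technique of El Karoui et al. (2013), and a sparsity argument in the style of Zhang and Huang (2008).

**Lemma 1.** *The following hold for the full fit and for reduced fits.*

(a) *Uniformly over $|A|\le k\log n$, we have $\|Z_A^TZ_A-I\|\prec\kappa$. Also $|S|\le3k$ w.o.p., and $\|b\|+\|r-y\|\prec\sqrt k$.*

(b) *We have $s_j=\chi(u_j)$. If $s_j=0$, deleting column $j$ leaves the fit unchanged. Moreover $\|r-r^{[j]}\|\le2(|u_j|-\lambda)_+$ w.o.p., and $u_j-g_j\prec\kappa$.*

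(c) *We have $z_i^Tb^{(i)}\prec\kappa$ and $u_j-u_j^{(i)}=y_iE_{ij}+O_\prec(\kappa/\sqrt n)$.*

(d) *W.o.p., the density of $|u_j|$ given the other columns is $(2+o(1))\varphi(\lambda)$, uniformly within distance $n^{-c/3}$ of $\lambda$.*

*Proof.* (a) With probability at least $1-2\exp(-x^2/2)$, the singular values of $E_A$ lie within $(\sqrt{|A|}+x)/\sqrt n$ of one (Davidson and Szarek, 2001). Take a union bound over $A$. Adding $y\theta_A^T/n$ and deleting two rows changes the matrix by $O_\prec(\kappa)$ in operator norm. This proves the first claim.

Let $H=\{j:|g_j|>\lambda-1/\log n\}$. Its size is binomial with mean $(1+o(1))k$, so $|H|\le2k$ w.o.p. For screening, $S\subset H$ w.o.p.

For the Lasso, let $\tilde\gamma$ minimize the criterion over vectors with at most $4k$ nonzero entries, and let $A$ be its support. Stationarity on $A$ gives

$$
Z_A^TZ_A\tilde\gamma_A=Z_A^Ty-\lambda\operatorname{sign}\tilde\gamma_A,
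$$

so $\|\tilde\gamma\|\prec\sqrt k$. For $j\in A\setminus H$, the same equation gives

$$
\operatorname{sign}(\tilde\gamma_j)\,[(Z_A^TZ_A-I)\tilde\gamma_A]_j\le-1/(2\log n).
$$

Hence $|A\setminus H|\prec\kappa^2k$, and $|A|\le3k$ w.o.p. The sparsity constraint is then slack, so $\tilde\gamma$ is optimal along every coordinate. It therefore satisfies the Lasso optimality conditions and equals $\hat\gamma$. The remaining bounds follow from $\|\hat\gamma\|\prec\sqrt k$ and (4).

(b) The last claim follows from (a) and (5). The others are immediate for screening. For the Lasso, $\hat\gamma^{[j]}$ satisfies the optimality conditions of the problem including column $j$ exactly when $|u_j|\le\lambda$. Otherwise $\hat\gamma_j\ne0$. With $d=\hat\gamma-\hat\gamma^{[j]}$, monotonicity of the subgradient in the coordinates other than $j$ gives

$$
\|Zd\|^2=d^TZ^T(r^{[j]}-r)\le|\hat\gamma_j|\,(s_ju_j-\lambda).
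$$

So $s_j=\operatorname{sign}u_j$. The bound on $\|r-r^{[j]}\|=\|Zd\|$ follows from $|\hat\gamma_j|\le\|d\|\le2\|Zd\|$.

(c) By (5) and (a), $z_i^Tb^{(i)}=E_{i\cdot}b^{(i)}+y_i\theta^Tb^{(i)}/n\prec\kappa+k/n$. The same bound holds for $\hat\gamma^{(i)}$. For the Lasso, put $d=\hat\gamma-\hat\gamma^{(i)}$ and let $\delta_i$ be the $i$th basis vector. Then

$$
r-r^{(i)}=(y_i-z_i^T\hat\gamma^{(i)})\delta_i-Zd.
$$

Monotonicity gives $d^TZ^T(r-r^{(i)})\ge0$. Since $d$ has at most $6k$ nonzero entries,

$$
\|Zd\|^2\le|y_i-z_i^T\hat\gamma^{(i)}|\,|z_i^Td|\prec\kappa\|d\|.
$$

Thus $\|r-r^{(i)}-y_i\delta_i\|\prec\kappa$, which is trivially true for screening. Apply this bound with column $j$ deleted, and use (5) and $Z_{ij}-E_{ij}\prec1/n$.

(d) Given the other columns, $u_j\sim N(0,\tau(r^{[j]})^2)$, where

$$
\tau(x)^2=\|x\|^2/n+h(y^Tx)^2/n^2 .
$$

By (a), this variance is $1+h+O_\prec(\kappa)$. The claim follows because $\lambda^2=O(\log n)$. ∎

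The next lemma shows that subtracting $\omega\lambda s$ removes most of the jumps of $b$.

**Lemma 2.** *Consider fits with no deleted column, and put $R=b-\omega\lambda s$.*

(a) *We have $\|b-\eta(g)\|^2\prec kn^{-c/2}$. W.o.p., $\|b\|^2=(1+o(1))D$ and $g^Tb=(1+o(1))(k+J)$, and the same holds with $\eta(g)$ in place of $b$. Moreover*
$$
\theta^Tb=(1+o(1))h(k+J)+O_\prec(\sqrt{hk}).
$$

(b) *We have $\mathbb E\|R-R^{(i)}\|^2\prec\kappa^2(1+k/\sqrt n)$.*

*Proof.* (a) By (4) and Lemma 1(a), $b_S$ is within $O_\prec(\kappa\sqrt k)$ of $g_S-(1-\omega)\lambda s_S$. Extended by zeros, the latter vector agrees with $\eta(g)$ except where $s_j\ne\chi(g_j)$. By Lemma 1(b), such $j$ satisfy $|g_j|-\lambda\prec\kappa$. By a binomial tail bound there are $O_\prec(1+k\kappa)$ of them. This proves the first claim.

By Bernstein's inequality, $\|\eta(g)\|^2$ and $g^T\eta(g)$ are within $O_\prec(\sqrt k)$ of their means. The density of $g_j$ is $(1+o(1))\varphi$ on $[-\log n,\log n]$, and the tails beyond are negligible. The two means are therefore asymptotic to $D$ and to $p\,\mathbb E[N\eta(N)]=k+J$. The statements transfer to $b$, since $b-\eta(g)$ has $O(k)$ nonzero entries.

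Finally, $\theta-hg/(1+h)$ is independent of $Z$, with independent $N(0,h/(1+h))$ entries. This gives the last claim.

(b) Let $\mathcal F=\{j:s_j\ne s_j^{(i)}\}$. By Lemma 1(c), for $j\in\mathcal F$ both $|u_j|$ and $|u_j^{(i)}|$ are within $O_\prec(n^{-1/2})$ of $\lambda$. By Lemma 1(d), $\mathbb E|\mathcal F|\prec k/\sqrt n$.

Put $G=Z^TZ$ and $A=S\cup S^{(i)}$. We claim that

$$
(Gb)_j=\omega\lambda s_j+O_\prec(\kappa)\qquad\text{for }j\in\mathcal F.
$$

If $j\in S$, this follows from (4), because $Z_j^Ty=u_j+O_\prec(\kappa)=\lambda s_j+O_\prec(\kappa)$. If $j\notin S$, then $(Gb)_j=Z_j^TZb^{[j]}\prec\kappa$ by (5). The same claim holds for the fit $(i)$.

For $j\in A\setminus\mathcal F$, (4) gives $(Gb-G^{(i)}b^{(i)})_j=y_iZ_{ij}\prec n^{-1/2}$. Also $G-G^{(i)}=z_iz_i^T$, and $\|z_{i,A}\|\,|z_i^Tb^{(i)}|\prec\kappa^2$. Combining these bounds,

$$
\big\|G_{AA}(b-b^{(i)})_A-\omega\lambda(s-s^{(i)})_A\big\|\prec\kappa\sqrt{1+|\mathcal F|}.
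$$

Since $\|G_{AA}^{-1}-I\|\prec\kappa$, we obtain $\|R-R^{(i)}\|\prec\kappa\sqrt{1+|\mathcal F|}$. ∎

### B.3 Reduction to the Selection Signs

We need a standard inequality from the theory of cross-validation; see Kumar et al. (2013).

**Lemma 3.** *Let the $F_a$ be square integrable functions of independent blocks indexed by $a$. Suppose that $F_a$ has mean zero given all blocks other than $a$. If $F_a^l$ does not depend on block $l$, then*

$$
\mathbb E\Big(\sum_aF_a\Big)^2\le\sum_a\mathbb EF_a^2+\sum_{a\ne l}\mathbb E(F_a-F_a^l)^2 .
$$

*Proof.* Let $Q_a$ subtract the average over block $a$. These operators are commuting orthogonal projections, and $Q_aF_a=F_a$. Hence $\mathbb EF_aF_l=\mathbb E[(Q_lF_a)(Q_aF_l)]$. Now use $Q_lF_a=Q_l(F_a-F_a^l)$ and $xx'\le(x^2+x'^2)/2$. ∎

**Lemma 4.** *Put $W=\sum_{i,j}w_iE_{ij}s_j^{(i)}$. Then $\|(I-P)y_{PV}\|^2=(1+o_P(1))D$, and*

$$
w^Ty_{PV}=\omega\lambda W+(1+o_P(1))\,\sigma^2h(k+J)+o_P(B).
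$$

*Proof.* Write $y_{PV,i}=E_{i\cdot}b^{(i)}+y_i\theta^Tb^{(i)}/n$. By Lemma 2(a), the second terms form a vector of norm $O_\prec(k/\sqrt n)=o_P(\sqrt D)$. Its inner product with $w$ is $(1+o_P(1))\sigma^2h(k+J)+O_\prec(\sqrt k)$.

Apply Lemma 3 to the rows of $E$, conditionally on $\theta$, with $F_i=w_iE_{i\cdot}R^{(i)}$ and $F_i^l=w_iE_{i\cdot}R^{(il)}$. Both $R^{(i)}$ and $R^{(il)}$ are independent of $E_{i\cdot}$, and $\|w\|^2\le n$. So Lemma 2(b) gives

$$
\mathbb E\Big(\sum_iF_i\Big)^2\prec k+n\kappa^2(1+k/\sqrt n)\prec k+k^2/\sqrt n.
$$

By (3), this proves the formula for $w^Ty_{PV}$.

For the denominator, put $f_i=\sqrt{n/D}\,E_{i\cdot}b^{(i)}$. For $l\ne i$, Lemma 2(a) and (5) give

$$
f_i=\sqrt{n/D}\,E_{i\cdot}b^{(il)}+O_\prec(n^{-c/4}).
$$

Given $b^{(il)}$, the leading terms of $f_i$ and $f_l$ are independent centered Normal variables, whose variance is $1+o(1)$ w.o.p. Hence, uniformly in $i\ne l$,

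$$
\mathbb Ef_i^2\to1,\qquad \mathbb Ef_i^4\to3,\qquad \mathbb Ef_if_l\to0,\qquad \mathbb Ef_i^2f_l^2\to1 .
$$

It follows that $\|f\|^2/n\to1$ in probability. Since $\sum_{i,l}|P_{il}|\le n\sqrt e$, it also follows that $\mathbb E\|Pf\|^2=o(n)$. ∎

### B.4 The Constant Part and the Spikes

Write $W=\sum_j(a_j-v_j)$, where

$$
a_j=(w^TE_{\cdot j})s_j,\qquad v_j=\sum_iw_iE_{ij}\big(s_j-s_j^{(i)}\big).
$$

The sign $s_j^{(i)}$ does not depend on $E_{ij}$, so $\mathbb E_ja_j=\mathbb E_jv_j$. Call this common value $\mu_j$. Gaussian regression of $w^TE_{\cdot j}$ on $u_j$ gives

$$
\mu_j=\mu(r^{[j]}),\qquad \mu(x)=\frac{2\,w^Tx}{n\,\tau(x)}\,\varphi\Big(\frac{\lambda}{\tau(x)}\Big).
$$

**Lemma 5.** *There is a nonrandom $\bar\mu$ such that*

$$
p\bar\mu=(\sigma^2+o(1))\,m\sqrt n,\qquad p(\mu_j-\bar\mu)\prec k/\sqrt n,\qquad \sum_ja_j=p\bar\mu+o_P(B).
$$

*Proof.* The ball $\|x-y\|\le n^{1/2-c/3}$ contains all our residuals w.o.p. On this ball, $p\mu(x)=(\sigma^2+o(1))m\sqrt n$, and $p\mu$ has Lipschitz constant $O_\prec(k/\sqrt n)$. Also $\|r-r^{[j]}\|\prec1$. For the first two claims it therefore suffices to show that $p\mu(r)$ is within $O_\prec(k/\sqrt n)$ of a constant. This is trivial for screening.

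For the Lasso, consider the set of matrices $Z$ for which $|S|\le3k$, $\|\hat\gamma\|\le\sqrt n$, $r$ lies in the ball, and $\|Zd\|\ge\|d\|/2$ for all $6k$-sparse $d$. This set has overwhelming probability. For $Z$ and $Z'$ in it, put $M=Z-Z'$ and $d=\hat\gamma-\hat\gamma'$. Then $r-r'=-Zd-M\hat\gamma'$ and $d^T(Z^Tr-Z'^Tr')\ge0$. Since $\|r'\|\le\sqrt n$,

$$
\|Zd\|^2\le\|M\|\big(\|Zd\|\,\|\hat\gamma'\|+\|d\|\,\|r'\|\big)\le3\sqrt n\,\|M\|\,\|Zd\|.
$$

Hence $\|r-r'\|\le4\sqrt n\|M\|$. On this set, $p\mu(r)$ is therefore a function of $\sqrt nZ$ with Lipschitz constant $O_\prec(k/\sqrt n)$. Extend it to all matrices with the same constant, and apply Gaussian concentration.

For the last claim, apply Lemma 3 to the columns. Take $F_j=a_j-\mu_j$, and let $F_j^l$ be the same quantity with column $l$ deleted. We have $\sum_j\mathbb EF_j^2\le\sum_j\mathbb Ea_j^2\prec k$.

By Lemma 1(b), $F_j=F_j^l$ unless $l\in S^{[j]}$. In every case $\|r^{[j]}-r^{[jl]}\|\prec1$, so $u_j-u_j^{[l]}\prec n^{-1/2}$. For every $\epsilon>0$, therefore,

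$$
\sum_{l\ne j}(F_j-F_j^l)^2\prec k\Big[1\big\{\big||u_j|-\lambda\big|\le n^{\epsilon-1/2}\big\}+\frac{k^2}{p^2n}\Big].
$$

By Lemma 1(d), $\mathbb E(\sum_jF_j)^2\prec k+k^2/\sqrt n$. Now use (3). ∎

We next identify the shape of a single spike. Fix $0<\epsilon<c/4$. Put $x_1=\sqrt n(|u_1|-\lambda)$ and $\mathcal N=\{|x_1|\le n^\epsilon\}$. By Lemma 1(c) and the Cauchy–Schwarz inequality,

$$
|v_1|\le3\sqrt n\,1_{\mathcal N}\qquad\text{w.o.p.}\tag{6}
$$

**Lemma 6.** *Consider functions $\Psi:\mathbb R\to\mathbb C$ with $\Psi(0)=0$ and $|\Psi(z)-\Psi(z')|\le(1+|z|+|z'|)|z-z'|$. W.o.p., uniformly over such functions,*

$$
\frac pm\,\mathbb E_1\Psi(v_1/\sqrt n)=\int\Psi(\rho(x))\,dx+o(1).
$$

*Proof.* Put $\zeta_i=\sqrt nE_{i1}\operatorname{sign}(u_1)$. On $\mathcal N$, Lemma 1(c) shows that $u_1^{(i)}$ has the sign of $u_1$, and that $\sqrt n(|u_1^{(i)}|-\lambda)=x_1-y_i\zeta_i+O_\prec(\kappa)$. Consequently

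$$
\frac{v_1}{\sqrt n}=\frac1n\sum_iw_i\zeta_i\,1\{y_i\zeta_i\ge x_1+O_\prec(\kappa)\}-\frac{1\{x_1\le0\}}n\sum_iw_i\zeta_i .
$$

The last term is $O_\prec(n^{-1/2})$.

If $\operatorname{sign}(u_1)$ is replaced by either fixed sign, the $\zeta_i$ are independent standard Normal variables. Uniformly over intervals $\mathcal I$, the averages of $w_i\zeta_i1\{y_i\zeta_i\in\mathcal I\}$ and of $|w_i\zeta_i|1\{y_i\zeta_i\in\mathcal I\}$ are then within $O_\prec(n^{-1/2})$ of their means. This is the Vapnik–Chervonenkis bound: truncate, symmetrize, and apply Hoeffding's inequality to the $O(n^2)$ subsets cut out by intervals. Hence, w.o.p. on $\mathcal N$,

$$
|v_1/\sqrt n-\rho_n(x_1)|\le d_n(x_1)+n^{\epsilon-1/2},
$$

where

$$
\rho_n(x)=\frac1n\sum_iw_i\operatorname{sign}(y_i)\varphi(x/y_i),\qquad d_n(x)=\frac1n\sum_i|w_i|\,\mathbb E\big[|N|\,1\{|y_iN-x|\le n^\epsilon\kappa\}\big].
$$

We have $|\rho_n|\le1$ and $\int d_n\le2n^\epsilon\kappa\to0$. By Lemma 1(d), the conditional density of $x_1$ on $[-n^\epsilon,n^\epsilon]$ is $(1+o(1))m/p$. Together with (6), this gives

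$$
\frac pm\,\mathbb E_1\Psi(v_1/\sqrt n)=\int_{|x|\le n^\epsilon}\Psi(\rho_n(x))\,dx+o(1).
$$

Finally, the map $(y,w)\mapsto w\operatorname{sign}(y)\varphi(\cdot/y)$ is continuous from $\mathbb R^2$ to $L^1(\mathbb R)$, with norm $|wy|$. By (A1), its empirical averages $\rho_n$ converge to $\rho$ in $L^1$. ∎

A feature that produces a spike has a very small Lasso coefficient, so it barely moves the other spikes. The next lemma makes this precise.

**Lemma 7.** *Put $\Delta=\sum_{l\ne1}(v_l-v_l^{[1]})$. Then $p\,\mathbb E|v_1\Delta|\prec k^2/\sqrt n$.*

*Proof.* Fix $l\ne1$ and a row $i$, allowing also the case in which no row is deleted. Put

$$
\bar u_1=Z_1^Tr^{(i)[1l]},\qquad \bar u_l=Z_l^Tr^{(i)[1l]}.
$$

These variables are independent given the remaining $p-2$ columns.

By Lemma 1(b), Lemma 1(c) and (5), $\bar u_1-u_1\prec n^{-1/2}$. On $\mathcal N$ we therefore have $|\bar u_1|-\lambda\prec n^{\epsilon-1/2}$. Lemma 1(b) then gives $\|r^{(i)[l]}-r^{(i)[1l]}\|\prec n^{\epsilon-1/2}$. This difference does not depend on column $l$, so (5) gives $u_l^{(i)}-\bar u_l\prec n^{\epsilon-1}$ on $\mathcal N$.

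Now $s_l^{(i)}=\chi(u_l^{(i)})$ and $s_l^{(i)[1]}=\chi(\bar u_l)$. On $\mathcal N$ they can differ only if $|\bar u_l|-\lambda\prec n^{\epsilon-1}$. By conditional independence and Lemma 1(d),

$$
\mathbb P\big(\mathcal N,\ s_l^{(i)}\ne s_l^{(i)[1]}\big)\prec\varphi(\lambda)^2\,n^{2\epsilon-3/2}.
$$

From the definition of $v_l$,

$$
|v_l-v_l^{[1]}|\prec1\{s_l\ne s_l^{[1]}\}+n^{-1/2}\sum_i1\{s_l^{(i)}\ne s_l^{(i)[1]}\}.
$$

With (6), this gives $p\,\mathbb E|v_1\Delta|\prec p^2\varphi(\lambda)^2n^{2\epsilon-1/2}$. Since $\epsilon$ can be taken arbitrarily small, the lemma follows. ∎

**Lemma 8.** *If $m\to0$, then $W/B\to\sigma^2$ in probability. If $m\to m_0\in(0,\infty)$, then $W/B\xrightarrow{d}L_{m_0}$. If $m\to\infty$, then $W/B\xrightarrow{d}N(0,\int\rho^2)$. In the second statement, $B$ is replaced by $\sqrt{nm}$, which has the same order.*

*Proof.* Suppose first that $m\to0$, so that $B=m\sqrt n$. Lemma 6 with $\Psi(z)=\min(m,|z|)$ gives

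$$
\mathbb E\min\Big(1,\frac{|\sum_jv_j|}B\Big)\le\frac pm\,\mathbb E\Psi(v_1/\sqrt n)=\int\min(m,|\rho|)+o(1)\to0.
$$

Lemma 5 completes this case.

In the other two cases take $B=\sqrt{nm}$. We derive a differential equation for the characteristic function, following the method of Tikhomirov (1980). The spikes are centered using an event on which the feature is inactive. Put

$$
\iota_j=\frac{1\{|g_j|\le\lambda/2\}}{\mathbb P(|g_j|\le\lambda/2)},\qquad \xi_j=v_j-\bar\mu\iota_j,\qquad T=\sum_j\xi_j,\qquad T'=\sum_{l\ne1}\big(v_l^{[1]}-\bar\mu\iota_l\big).
$$

The $\iota_j$ are independent and bounded, with mean one, and $p\bar\mu^2\prec k$. By Lemma 5 and (3), $W=-T+o_P(B)$.

We have $T=\xi_1+T'+\Delta$, and $T'$ is independent of column 1. If $\iota_1\ne0$, then w.o.p. column 1 is inactive in the full fit and in every leave-one-out fit, so $v_1=\Delta=0$. Lemma 7 and (3) therefore give $p\,\mathbb E|\xi_1\Delta|=o(B^2)$.

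Let $\psi(\vartheta)=\mathbb E\,\mathrm e^{\mathrm i\vartheta T/B}$. All errors below are uniform for bounded $\vartheta$. By exchangeability of the columns,

$$
\psi'(\vartheta)=\frac{\mathrm ip}B\,\mathbb E\big[\xi_1\mathrm e^{\mathrm i\vartheta T/B}\big]=\mathbb E\Big[\frac{\mathrm ip}B\,\mathbb E_1\big(\xi_1\mathrm e^{\mathrm i\vartheta\xi_1/B}\big)\,\mathrm e^{\mathrm i\vartheta T'/B}\Big]+o(1).\tag{7}
$$

Put $\Psi_\vartheta(z)=\mathrm i\sqrt m\,z(\mathrm e^{\mathrm i\vartheta z/\sqrt m}-1)$, which satisfies $|\Psi_\vartheta'(z)|\le2|\vartheta z|$. Since $v_1\iota_1=0$ w.o.p., Lemmas 5 and 6 show that, w.o.p.,

$$
\begin{aligned}
\frac{\mathrm ip}B\,\mathbb E_1\big(\xi_1\mathrm e^{\mathrm i\vartheta\xi_1/B}\big)
&=\frac{\mathrm ip(\mu_1-\bar\mu)}B+\frac pm\,\mathbb E_1\Psi_\vartheta\Big(\frac{v_1}{\sqrt n}\Big)+O\Big(\frac{p\bar\mu^2}{B^2}\Big)+o(1)\\
&=\int\Psi_\vartheta(\rho(x))\,dx+o(1).
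\end{aligned}
$$

Next, $T-T'=-\bar\mu\iota_1=o(B)$ w.o.p. on $\{\iota_1\ne0\}$. By independence and then exchangeability,

$$
\mathbb E\,\mathrm e^{\mathrm i\vartheta T'/B}=\mathbb E\big[\iota_1\mathrm e^{\mathrm i\vartheta T'/B}\big]=\mathbb E\Big[\frac1p\sum_j\iota_j\,\mathrm e^{\mathrm i\vartheta T/B}\Big]+o(1)=\psi(\vartheta)+o(1).
$$

So (7) reads $\psi'(\vartheta)=\psi(\vartheta)\int\Psi_\vartheta(\rho)+o(1)$. The coefficient is bounded by $|\vartheta|\int\rho^2$, and $\psi(0)=1$. Solving,

$$
\psi(\vartheta)=\exp\Big\{m\int\Big(\mathrm e^{\mathrm i\vartheta\rho(x)/\sqrt m}-1-\frac{\mathrm i\vartheta\rho(x)}{\sqrt m}\Big)dx\Big\}+o(1).
$$

The leading term is the characteristic function of $-L_m$. It is continuous in $m$, and tends to $\exp(-\vartheta^2\int\rho^2/2)$ as $m\to\infty$. ∎

### B.5 Completing the Proofs

**Proof of Theorem 1 and Theorem 2(1).** By Lemmas 4 and 8, $t_0=O_P(\sqrt D)$. Since $D=o(n)$, (1) gives $\hat\sigma\to\sigma$ in probability. Therefore

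$$
t=\frac{1+o_P(1)}{\sigma\sqrt D}\Big\{\omega\lambda W+(1+o_P(1))\,\sigma^2h(k+J)+o_P(B)\Big\}.
$$

We have $\omega\lambda m\sqrt n=J$ and $\omega\lambda\sqrt{nm}=J/\sqrt m$. All the claims about $t$ now follow from Lemma 8.

For data reuse, let $h=0$. Lemmas 1(a) and 2(a) give $\|Zb\|^2=(1+o_P(1))D$. Also

$$
\|PZb\|\le\|b\|_1\max_j\|PZ_j\|\prec k/\sqrt n,
$$

which is $o_P(\sqrt D)$. Since $w^TZ_j\prec1$ and $b-\eta(g)$ has $O(k)$ nonzero entries, $w^TZ(b-\eta(g))=o_P(k)$. The matrix $Z-yg^T/n$ is independent of $g$, so

$$
w^TZ\eta(g)=\frac{w^Ty}n\,g^T\eta(g)+O_P(\sqrt D)=(1+o_P(1))\,\sigma^2(k+J).
$$

Substituting in (1) gives the claim. ∎

**Proof of Theorem 2(2).** Let the training set for fold $a$ have size $n'$, and put $q=\|y_{-a}\|^2/n$. Both $q$ and $n'/n$ tend to $1-1/K$. Rescale the training data to

$$
y'=\sqrt{n'}\,y_{-a}/\|y_{-a}\|,\qquad Z'=\sqrt{n/n'}\,Z_{-a}.
$$

This is an instance of (2) with sample size $n'$, signal $\sqrt q\,\theta$ and penalty $\lambda$. If its fit is $b'$, the fit on the original scale is $b^a=(n/n')\sqrt q\,b'$. Lemma 2(a) does not involve $X$ or the limit in (A1), so it applies and gives

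$$
\|b^a\|^2=(1+o_P(1))D/q,\qquad \theta^Tb^a=(1+o_P(1))h(k+J)+o_P(\sqrt D).
$$

The predictions on fold $a$ are $E_ab^a+y_a\theta^Tb^a/n$, where the subscript restricts to the rows of that fold. The second vector has norm $o_P(\sqrt D)$. Given $b^a$, the first has independent $N(0,\|b^a\|^2/n)$ entries. Its squared norm is thus $(1+o_P(1))D/(qK)$. Extended by zeros, its projection onto the columns of $X$ has norm $O_P(\sqrt{D/n})$, and its inner product with $w$ is $O_P(\sqrt D)$.

Summing over the $K$ folds, the denominator of $t_0$ is $(1+o_P(1))\sqrt{D/(1-1/K)}$. Its numerator is $(1+o_P(1))\sigma^2h(k+J)+O_P(\sqrt D)$. Again $\hat\sigma\to\sigma$, and the result follows. ∎
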